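# Anchored Coreset MCMC: Tuning-Free Weight Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset MCMC learns the weights of a Bayesian coreset while sampling from the coreset posterior. For its tuning-free optimizer Hot DoG, Chen, Huggins and Campbell state a mean squared error of $O(t^{-1/2})$, assuming an exact coreset and bounded gradients. We introduce *Anchored Coreset MCMC*, a tuning-free update with the same budget of kernel steps and log-likelihood evaluations. Under a subset of their assumptions, its error decays geometrically, and almost surely it reaches the optimal weights in finite time. Without an exact coreset, we bound the error by the misfit of the best coreset. If the optimal coreset has small misfit and the kernels are uniformly ergodic, we prove convergence to the global KL minimizer at rate $O(1/t)$, with a constant proportional to the squared misfit. Matching lower bounds cover both that rate and the time at which exact recovery begins. A change of update is necessary: stochastic gradient methods cannot improve on $1/t$ in the worst case, and Hot DoG itself can fail to converge under its stated assumptions.

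## 1 Introduction

A Bayesian coreset [Huggins et al., 2016] lowers the cost of MCMC by standing in for $N$ observations with $M\ll N$ weighted ones. Coreset MCMC [Chen and Campbell, 2024] trains the weights by stochastic gradient steps, using $K$ Markov chains and $S$ subsampled observations per iteration. Hot DoG [Chen et al., 2025] removes the learning rate from this scheme. Its main theorem asserts that $\mathbb E\|w_t-w^\star\|^2=O(t^{-1/2})$ when some weights $w^\star$ reproduce the posterior exactly. The authors expect, but do not prove, that an inexact coreset only adds a persistent error.

In this work we determine the best achievable rate and remove the exactness assumption. Stochastic gradient methods spend a few log-likelihood evaluations on every state that the chains visit. We spend the same budget on a few well-chosen states, which we call *anchors*. The relevant time scale is

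$$t_\star=\frac{20(M+1)N}{KS}.$$

When an exact coreset exists, our error is of order $1/t$ before $t_\star$. After $t_\star$ it decays geometrically, with an exponent that involves neither $N$ nor $S$ (Theorem 2). When the optimal coreset has a small misfit $\delta$, a term of order $\delta^2/t$ remains (Theorem 3). Theorem 4 shows that both $1/t$ terms and the location of the transition are optimal up to universal constants.

## 2 Background

### 2.1 Bayesian Coresets

Let $\ell_1,\dots,\ell_N$ be log-likelihood terms on $\Theta$, let $\pi_0$ be the prior, and let the first $M$ observations form the coreset. Write

$$x=(\ell_1,\dots,\ell_M)^\top,\qquad L=\sum_{n=1}^N\ell_n,\qquad r_w=w^\top x-L .$$

The posterior is $\pi\propto e^{L}\pi_0$, and the coreset posterior is $\pi_w=e^{w^\top x}\pi_0/Z(w)$. Following Campbell and Beronov [2019], the goal is to find

$$w^\star\in\arg\min_{w\in\mathcal W}F(w),\qquad F(w)=\mathrm{KL}(\pi_w\|\pi).$$

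This problem is nonconvex in general. We call the coreset *exact* if $r_{w^\star}$ is constant. Earlier work states this almost everywhere and applies it at every visited state; we take it to hold on $\Theta$. We write $\mu f=\int f\,d\mu$ and $\|v\|_A^2=v^\top Av$.

### 2.2 Coreset MCMC

Coreset MCMC advances $K\ge2$ conditionally independent chains with a $\pi_w$-invariant kernel $\kappa_w$. For $\theta\in\Theta^K$, let a bar denote centering across the $K$ states, and define

$$G(\theta)=\frac1{K-1}\sum_{k}\bar x(\theta_k)\bar x(\theta_k)^\top,\qquad
g(w,\theta,\mathcal S)=G(\theta)w-\frac{N}{S(K-1)}\sum_{k}\bar x(\theta_k)\sum_{n\in\mathcal S}\bar\ell_n(\theta_k).$$

By a *stochastic gradient method* we mean a rule that accesses $\ell_{M+1},\dots,\ell_N$ only through one value of $g$ per iteration, computed at the current chain states with $|\mathcal S|=S$.

## 3 Tuning-Free Coreset MCMC

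The strongest existing guarantees for Coreset MCMC require both tuning and an exact coreset. With subsampling, Theorem 3.6 of Chen and Campbell [2024] gives $O(1/t)$ for a learning rate matched to the unknown curvature. Their Theorem 3.4 gives geometric convergence if every iteration uses all $N$ observations. Naik et al. [2022] allow inexact coresets and prove that a quasi-Newton iteration reaches a neighbourhood of the optimum, assuming that all expectations are computed exactly.

The Hot DoG update analyzed by Chen et al. [2025] is, coordinate-wise,

$$m_t=\beta_1m_{t-1}+g_t,\quad v_t=\beta_2v_{t-1}+g_t^2,\quad
w_t=\mathrm{proj}_{\mathcal W}\Big(w_{t-1}-\frac{\alpha_tm_t}{\sqrt{t(\epsilon+v_t)}}\Big).\tag{1}$$

Here $g_t=g(w_{t-1},\theta_{t-1},\mathcal S_{t-1})$ and $m_0=v_0=0$. Up to bias corrections, $\alpha_t$ is an exponential average of the largest distance travelled from $w_0$, floored at some $r_0>0$.

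Their proof discards a cross term because subsampling is unbiased. However, $v_t$ depends on the subsamples, and the term need not vanish. This is the bias of ADAM identified by Reddi et al. [2018] and studied by Dereich et al. [2025]. Appendix B.2 shows that it occurs here too.

**Proposition 1.** *Let $0\le\beta_1<\sqrt{\beta_2}<1$ and $\epsilon,r_0>0$; this includes the default values. There is a model satisfying all five assumptions of Chen et al. [2025] for which the iterates (1) satisfy $\mathbb E\|w_t-w^\star\|^2\not\to0$.*

We therefore replace the gradient step with a regression. Several of its ingredients are known.

- Salimans and Knowles [2013] view variational inference as linear regression, and observe that a target inside the family can be recovered from finitely many evaluations. Le Fay et al. [2025] and Guilmeau et al. [2026] analyze related least-squares and natural gradient schemes.
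- Campbell and Broderick [2019] build coresets by regression under a user-supplied distribution.
- Our anchor selection is Algorithm 4.1 of Dolbeault and Chkifa [2024], which randomizes the barrier method of Batson et al. [2012]. See also Chen and Price [2019] and, for constrained regression, Gajjar et al. [2026].
- Our refinement is a leverage-sampled natural gradient step, as in Gruhlke et al. [2024].
- Adapting a Markov chain at increasingly rare times follows Chimisov et al. [2018].

Our contribution is to combine these into a method that needs only Markov draws and subsampled data, and to prove matching upper and lower bounds in terms of individual log-likelihood evaluations.

## 4 Anchored Coreset MCMC

Let $p=M+1$. Algorithm 1 takes only the inputs of Coreset MCMC, namely $w_0\in\mathcal W$, $\theta_0$, $\kappa_w$ and $S$.

> **Algorithm 1.** For epochs $j=0,1,2,\dots$:
>
> 1. Set $T=2^j$ and advance each chain $T$ iterations with the weights fixed. Let $\hat\pi$ be the empirical distribution of the $KT$ new states (the *pool*), and let $\hat C=\mathrm{Cov}_{\hat\pi}(x)$.
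> 2. Set $b=\min\{N,\lfloor KST/(5p)\rfloor\}$. If $b=0$ or $\hat C$ is singular, keep the weights and start the next epoch.
> 3. Draw $\mathcal S\subseteq[N]$ uniformly with $|\mathcal S|=b$, and define $\hat L=(N/b)\sum_{n\in\mathcal S}\ell_n$.
> 4. Evaluate $\hat L$ at $4p$ anchors and compute the fit (2).
> 5. Evaluate $\hat L$ at $R=\lfloor KST/b\rfloor-4p$ more anchors, and set the weights to $w^+$ from (3).

We write $w_t$ for the weights in force after iteration $t$. By that time the method has evaluated $KMt$ coreset terms and at most $KSt$ further terms, the same budget as Coreset MCMC.

### 4.1 Anchor Selection

Let $z=\hat C^{-1/2}(x-\hat\pi x)$ and $y=(1,z^\top)^\top$, so that $\hat\pi(yy^\top)=I$. Start from $A_0=pI$. For $i=1,\dots,4p$, set

$$Y_i=A_{i-1}^{-1},\qquad U_i=(A_{i-1}-\tfrac12I)^{-1},\qquad
q_i=\frac{y^\top U_i^2y}{\mathrm{tr}\,U_i-\mathrm{tr}\,Y_i}-y^\top U_iy .$$

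Draw $\vartheta_i$ with probability proportional to $(q_i)_+\,d\hat\pi$. Then set $a_i=1/q_i(\vartheta_i)$ and $A_i=A_{i-1}-\frac12I+a_iy(\vartheta_i)y(\vartheta_i)^\top$. With $\|f\|_a^2=p^{-1}\sum_ia_if(\vartheta_i)^2$, the fit is

$$(\tilde w,\tilde c)=\arg\min_{(w,c)\in\mathcal W\times\mathbb R}\|w^\top x+c-\hat L\|_a^2.\tag{2}$$

### 4.2 Refinement

Let $\tilde r=\tilde w^\top x+\tilde c-\hat L$. Draw $\vartheta'_1,\dots,\vartheta'_R$ independently from $M^{-1}\|z\|^2d\hat\pi$, and set

$$\hat g=\frac MR\sum_{i=1}^R\Big(\frac{(x-\hat\pi x)\,\tilde r}{\|z\|^2}\Big)(\vartheta_i'),\qquad
w^+=\arg\min_{w\in\mathcal W}\ \langle\hat g,w\rangle+\tfrac12\|w-\tilde w\|_{\hat C}^2 .\tag{3}$$

Algorithm 1 uses more linear algebra than Hot DoG. It stores the pool and spends $O(KM^2)$ operations per iteration. Each of its $O(\log t)$ epochs also solves two convex quadratic problems and spends $O(M^4)$ expected operations selecting anchors. None of these costs grows with $N$.

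### 4.3 Convergence Analysis

Appendix A.1 lists the assumptions formally. Assumption 1 says that $\mathcal W$ is compact and convex with diameter $D$. Assumption 2 says that one step of the chains gives $\mathbb EG\succeq\lambda I$ and $\mathbb EG^2\preceq\bar\lambda I$. Both are implied by the assumptions of Chen et al. [2025].

We measure the dispersion of a function, and the subsampling noise, by

$$[f]_q=\sup_{w\in\mathcal W,\ \theta\in\Theta}\Big(\int|f-\pi_wf|^q\,d\kappa_w(\theta,\cdot)\Big)^{1/q},\qquad
\sigma^2=\frac N{N-1}\sum_{n=1}^N\big[\ell_n-L/N\big]_2^2 .$$

These may be infinite, and we use the convention $0\cdot\infty=0$. Our first result needs neither bounded gradients nor an exact coreset.

**Theorem 2 (Geometric convergence).** *Suppose Assumptions 1 and 2 hold. For all $u\in\mathcal W$ and integers $t\ge t_\star/N$,*

$$\mathbb E\|w_t-u\|^2\le D^2Me^{-\lambda^2t/(32\bar\lambda)}+\frac{40}\lambda\Big([r_u]_2^2+2\sigma^2\,\frac{t_\star}t\,\mathbf 1\{t<t_\star\}\Big).$$

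*If the coreset is exact, then for all $t\ge t_\star$,*

$$\mathbb P(w_t\ne w^\star)\le Me^{-\lambda^2t/(32\bar\lambda)},$$

*and almost surely $w_t=w^\star$ for all sufficiently large $t$.*

Taking $u=w^\star$ gives the kind of persistent error bound anticipated by Chen et al. [2025].

For an exact coreset and $S=M$, the method returns $w^\star$ itself with probability $1-\eta$ after

$$O\big(NM+KM\bar\lambda\lambda^{-2}\log(M/\eta)\big)$$

evaluations. For comparison, the contraction bound $1-2\gamma\lambda+\gamma^2\bar\lambda$ for full-data Coreset MCMC, at its best learning rate $\gamma$, calls for about $KN\bar\lambda\lambda^{-2}\log(D^2/\varepsilon)$ evaluations to reach squared error $\varepsilon$. Since $G$ has rank below $K$, we always have $K\bar\lambda\lambda^{-2}\ge M$. In our bound, $N$ multiplies neither the condition number nor the logarithm.

To remove the persistent error, we assume that the kernels have mixing time $\tau$ and that $[a^\top x]_4^2\le\Lambda$ for unit vectors $a$ (Assumption 3). We also assume that $[r_{w^\star}]_4\le\delta\le\lambda/(12\Lambda)$ (Assumption 4). Define

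$$t_{\rm mc}=\frac\Lambda\lambda\Big(\tau M+\frac{\bar\lambda}{\lambda^2}\log(eM)\Big).$$

**Theorem 3 (Convergence without an exact coreset).** *Suppose Assumptions 1–4 hold. Then $w^\star$ is the unique minimizer of $F$ on $\mathcal W$. For a universal constant $C$ and all integers $t\ge t_\star/N$,*

$$\mathbb E\|w_t-w^\star\|^2\le D^2Me^{-\lambda^2t/(32\bar\lambda)}+\frac C{\lambda t}\Big(\sigma^2t_\star\mathbf 1\{t<t_\star\}+\delta^2(t_\star+t_{\rm mc})\Big).$$

Both theorems are proved in Appendix A.2. They allow $w^\star$ to lie on the boundary of $\mathcal W$.

## 5 Lower Bounds

Let $N\ge2M$, and let $\mathcal W\subseteq\{\|w\|\le N\}$ be a compact convex set containing a ball of radius $\varrho$. The usual choice $\{w\ge0:\sum_m w_m\le N\}$ is such a set. Fix constants

$$\sigma>0,\qquad0\le\delta\le\min\{\sigma,\tfrac1{72}\},\qquad
0<\lambda\le\min\Big\{\frac{\sigma^2}{200M},\ \frac1{4\sup_{w\in\mathcal W}\|w\|_\infty^2}\Big\}.$$

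Let $\mathcal P_\delta$ be the class of models with kernels $\kappa_w(\theta,\cdot)=\pi_w$ and subsampling noise at most $\sigma^2$ that satisfy Assumptions 1–4 with constants $\lambda$, $\bar\lambda=8M\lambda^2$, $\Lambda=6\lambda$, $\tau=1$ and $\delta$.

**Theorem 4 (Minimax lower bounds).** *Consider any randomized method that knows $\pi_0$, $x$ and all these constants, and outputs $w_t$ after at most $KSt$ adaptively chosen evaluations $\ell_n(\theta)$ with $n>M$. For a universal constant $c>0$:*

*(a) For every $t\ge1$,*

$$\sup_{\mathcal P_\delta}\mathbb E\|w_t-w^\star\|^2\ge c\min\Big\{\varrho^2,\frac{\delta^2t_\star}{\lambda t}\Big\}.$$

*(b) For $1\le t\le t_\star/320$,*

$$\sup_{\mathcal P_0}\mathbb E\|w_t-w^\star\|^2\ge c\min\Big\{\varrho^2,\frac{\sigma^2t_\star}{\lambda t}\Big\}.$$

*(c) For a stochastic gradient method with $S\le N/4$, the bound in (b) holds for every $t\ge1$.*

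The proof is in Appendix B.1. On these classes, $t_{\rm mc}=O(t_\star)$ whenever $N\ge KS\log(eM)$. In that case, apart from the exponential term and the cap $\varrho^2$, Theorems 3 and 4 agree up to a universal constant for $t_\star/N\le t\le t_\star/320$ and for $t\ge t_\star$. Part (c) shows that no choice of learning rate, momentum, preconditioner or averaging can reproduce Theorem 2.

## 6 Conclusion

Concentrating log-likelihood evaluations on a few anchors gives a tuning-free form of Coreset MCMC that recovers exact coresets in finite time and learns nearly exact ones at the minimax rate. Like earlier analyses, ours assumes bounds that are uniform over the chain state. For large misfit we prove only the persistent error bound of Theorem 2. We have not run experiments, and the practical benefit will depend on the cost of linear algebra relative to that of the likelihood.

# Supplementary Material

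## A Anchored Coreset MCMC Convergence

### A.1 Assumptions

**Assumption 1 (Weight constraint).** $\mathcal W\subset\mathbb R^M$ is compact and convex with diameter $D$, and $Z(w)<\infty$ on $\mathcal W$.

**Assumption 2 (One-step moments).** There are $\lambda>0$ and $\bar\lambda<\infty$ with the following property. For all $w\in\mathcal W$ and $\theta\in\Theta^K$, independent draws $\theta'_k\sim\kappa_w(\theta_k,\cdot)$ satisfy $\mathbb EG(\theta')\succeq\lambda I$ and $\mathbb E[G(\theta')^2]\preceq\bar\lambda I$.

This is the mixing assumption of Chen et al. [2025] together with the lag-zero case of their noise assumption.

**Assumption 3 (Ergodicity and fourth moments).** There is an integer $\tau\ge1$ such that $\|\kappa_w^\tau(\theta,\cdot)-\pi_w\|_{\rm TV}\le1/4$ for all $w\in\mathcal W$ and $\theta\in\Theta$. There is $\Lambda<\infty$ such that $[a^\top x]_4^2\le\Lambda\|a\|^2$ for all $a\in\mathbb R^M$.

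**Assumption 4 (Nearly exact coreset).** Some minimizer $w^\star$ of $F$ on $\mathcal W$ satisfies $[r_{w^\star}]_4\le\delta\le\lambda/(12\Lambda)$.

We use two facts repeatedly. Invariance of $\kappa_w$ gives $\pi_w|f-\pi_wf|^q\le[f]_q^q$. Since $\mathrm{Var}_{\hat\pi}f\le\hat\pi(f-\pi_wf)^2$, every pool satisfies $\mathbb E\,\mathrm{Var}_{\hat\pi}f\le[f]_2^2$.

### A.2 Convergence Proof

Let $w^{(j)}$ be the weights used in epoch $j$. Let $\mathcal G_j$ be the event that its pool satisfies $\hat C\succeq\lambda I/4$, and let $P_j=\mathbb P(\mathcal G_j^c)$.

Epoch $j$ ends at iteration $2^{j+1}-1$. The last epoch completed by iteration $t$ therefore has $T=2^j>t/4$, and $w_t=w^{(j+1)}$. For this epoch, Lemma 5 gives

$$P_j\le Me^{-\lambda^2t/(32\bar\lambda)}.\tag{4}$$

In any epoch with $b\ge1$ we have $KST/b\ge5p\ge10$. Hence

$$R\ge p,\qquad R\ge\tfrac15\lfloor KST/b\rfloor\ge KST/(6b).\tag{5}$$

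**Proof of Theorem 2.** Consider the last completed epoch. Since $t\ge t_\star/N$, we have $b\ge1$. If $t\ge t_\star$, then $b=N$. If $b<N$, then $b\ge KST/(10p)$. Together these give

$$N/b-1\le2(t_\star/t)\mathbf 1\{t<t_\star\}.$$

Let $V_u=\mathrm{Var}_{\hat\pi}(u^\top x-\hat L)$. The subsample is independent of the pool, and $\mathbb E\hat L=L$. The variance formula for sampling without replacement therefore yields

$$\mathbb EV_u=\mathbb E\,\mathrm{Var}_{\hat\pi}r_u+\Big(\frac Nb-1\Big)\frac N{N-1}\sum_n\mathbb E\,\mathrm{Var}_{\hat\pi}\Big(\ell_n-\frac LN\Big)\le[r_u]_2^2+\Big(\frac Nb-1\Big)\sigma^2 .$$

Apply Lemma 7 with $h=0$. The coordinates of $z$ are centered and orthonormal under $\hat\pi$, so Bessel's inequality gives $\|\hat c_u\|^2_{\hat C^{-1}}\le V_u$. Since $R>M$, the right side of that lemma is at most $10V_u$. Thus

$$\mathbb E\big[\|w^{(j+1)}-u\|^2\mathbf 1_{\mathcal G_j}\big]\le\frac{40}\lambda\Big([r_u]_2^2+\Big(\frac Nb-1\Big)\sigma^2\Big).\tag{6}$$

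The event $\mathcal G_j^c$ contributes at most $D^2P_j$, so (4) proves the first claim.

If the coreset is exact and $b=N$, the right side of (6) vanishes at $u=w^\star$. Hence $w^{(j+1)}=w^\star$ almost surely on $\mathcal G_j$. The remaining claims follow from (4) and the Borel–Cantelli lemma. ∎

**Proof of Theorem 3.** Uniqueness is part of Lemma 8. For $t<t_\star$, the bound follows from Theorem 2, because $[r_{w^\star}]_2^2\le\delta^2t_\star/t$.

For $t\ge t_\star$, define

$$r=r_{w^\star},\quad c(w)=\mathrm{Cov}_{\pi_w}(x,r),\quad\hat c=\mathrm{Cov}_{\hat\pi}(x,r),\quad E_j=\mathbb E\big[\|w^{(j+1)}-w^\star\|^2\mathbf 1_{\mathcal G_j}\big].$$

Let $j_0$ be the first epoch with $b=N$, and consider an epoch $j>j_0$, of length $T=2^j$. By Lemma 8, we may apply Lemma 7 with $u=w^\star$ and $h=c(w^\star)$. This gives

$$E_j\le\frac{32}{\lambda^2}\Big(\mathbb E\|\hat c-c(w^{(j)})\|^2+\mathbb E\|c(w^{(j)})-c(w^\star)\|^2\Big)+\frac{36M\delta^2}{\lambda R}.\tag{7}$$

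By Lemma 9, the first expectation is at most $320\tau M\Lambda\delta^2/T$. For the second, split on $\mathcal G_{j-1}$ and use Lemma 8:

$$\mathbb E\|c(w^{(j)})-c(w^\star)\|^2\le\Lambda^2\delta^2E_{j-1}+4\Lambda\delta^2P_{j-1}.$$

For $s>0$ we have $\min\{1,Me^{-s}\}\le\log(eM)/s$. Lemma 5 therefore gives $P_{j-1}\le16\bar\lambda\log(eM)/(\lambda^2T)$. Also, (5) gives $M/R\le t_\star/T$, and Assumption 4 gives $32\Lambda^2\delta^2/\lambda^2\le1/4$. Substituting into (7),

$$E_j\le\tfrac14E_{j-1}+H2^{-j},\qquad H=\frac{C_0\delta^2}\lambda(t_\star+t_{\rm mc}),$$

for a universal constant $C_0\ge40$.

Since $\Lambda\ge\lambda$, we have $t_{\rm mc}\ge1$, and so $2^{j_0}\le\max\{1,t_\star/2\}\le t_\star+t_{\rm mc}$. Inequality (6) holds in every epoch with $b\ge1$, and gives $E_{j_0}\le40\delta^2/\lambda\le H2^{-j_0}$. By induction, $E_j\le2H2^{-j}$ for all $j\ge j_0$.

For the last completed epoch this is at most $8H/t$. Adding $D^2P_j$ and using (4) completes the proof. ∎

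### A.3 Useful Lemmas

Lemmas 5 and 9 concern one epoch of length $T$ with weights $w$. They hold conditionally on everything before that epoch.

**Lemma 5.** *Under Assumption 2, $\mathbb P(\hat C\not\succeq\lambda I/4)\le Me^{-\lambda^2T/(8\bar\lambda)}$.*

*Proof.* Let $G_1,\dots,G_T$ be the values of $G$ during the epoch. Total covariance dominates within-iteration covariance, so

$$\hat C\succeq\frac{K-1}{KT}\sum_sG_s\succeq\frac1{2T}\sum_sG_s .$$

We use the trace exponential method of Ahlswede and Winter [2002]. For $\gamma>0$, positivity of $G_s$ gives $e^{-\gamma G_s}\preceq I-\gamma G_s+\gamma^2G_s^2/2$. The conditional expectation of $e^{-\gamma G_s}$ given the past is thus at most $e^{-\gamma\lambda+\gamma^2\bar\lambda/2}I$.

Apply the Golden–Thompson inequality, $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ for symmetric $A$ and $B$, once per iteration. This gives

$$\mathbb E\,\mathrm{tr}\,e^{-\gamma\sum_sG_s}\le Me^{T(-\gamma\lambda+\gamma^2\bar\lambda/2)}.$$

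By Markov's inequality, $\mathbb P(\lambda_{\min}(\sum_sG_s)\le\lambda T/2)\le Me^{T(-\gamma\lambda+\gamma^2\bar\lambda)/2}$. Take $\gamma=\lambda/(2\bar\lambda)$. ∎

The next lemma is due to Batson et al. [2012] and Dolbeault and Chkifa [2024]. We include its proof for completeness.

**Lemma 6.** *Fix a pool with $\hat C\succ0$. Anchor selection is well defined, and:*

1. *every affine function $f$ of $x$ satisfies $\hat\pi f^2\le\|f\|_a^2$;*
2. *every fixed function $f$ satisfies $\mathbb E\|f\|_a^2\le4\hat\pi f^2$.*

*Proof.* We show inductively that $A_i\succ0$ and $\mathrm{tr}\,A_i^{-1}=1$. This holds for $i=0$. If it holds for $i-1$, then $A_{i-1}\succeq I$, so $U=U_i$ is positive definite and commutes with $Y=Y_i$.

We have $U=Y+\frac12YU$. Put $d=\mathrm{tr}\,U-1=\frac12\mathrm{tr}(YU)>0$. By Cauchy–Schwarz, $\mathrm{tr}(YU^2)\ge(\mathrm{tr}\,YU)^2/\mathrm{tr}\,Y=4d^2$. Hence

$$\mathrm{tr}\,U^2=\mathrm{tr}(YU)+\tfrac12\mathrm{tr}(YU^2)\ge2d+2d^2,\qquad
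\hat\pi q_i=\frac{\mathrm{tr}\,U^2}d-(1+d)\ge1 .$$

So $\vartheta_i$ can be drawn, $a_i>0$, and $A_i\succ0$. The Sherman–Morrison formula, evaluated at $\vartheta_i$, gives

$$\mathrm{tr}\,A_i^{-1}=\mathrm{tr}\,U-\frac{y^\top U^2y}{q_i+y^\top Uy}=\mathrm{tr}\,U-d=1 .$$

This completes the induction. Now $A_{4p}=-pI+\sum_ia_iy(\vartheta_i)y(\vartheta_i)^\top\succ0$, which proves the first claim.

For the second, the conditional mean of $a_if(\vartheta_i)^2$ is $\hat\pi(f^2\mathbf 1\{q_i>0\})/\hat\pi((q_i)_+)\le\hat\pi f^2$. Sum over $i$ and divide by $p$. ∎

The same notation gives the cost quoted in Section 4.2. Since $U\preceq2Y$, we have $d\ge\frac14\mathrm{tr}\,U^2$, and so $q_i\le4\|y\|^2$. Rejection sampling from $p^{-1}\|y\|^2d\hat\pi$ therefore needs at most $4p$ proposals per anchor on average, each costing $O(p^2)$.

**Lemma 7.** *Fix a pool with $\hat C\succ0$ and a subsample. Let $u\in\mathcal W$, and let $h$ satisfy $\langle h,w-u\rangle\ge0$ for all $w\in\mathcal W$. Put $\hat c_u=\mathrm{Cov}_{\hat\pi}(x,u^\top x-\hat L)$ and $V_u=\mathrm{Var}_{\hat\pi}(u^\top x-\hat L)$. Then, averaging over the anchors,*

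$$\mathbb E\|w^+-u\|^2_{\hat C}\le\|\hat c_u-h\|^2_{\hat C^{-1}}+\frac{9M}RV_u .$$

*Proof.* Let $f_u$ be $u^\top x-\hat L$ centered under $\hat\pi$, so that $\hat\pi f_u^2=V_u$.

In the seminorm $\|\cdot\|_a$, the function $\tilde r+\hat L$ is the projection of $\hat L$ onto a convex set that contains $f_u+\hat L$. Hence $\|\tilde r-f_u\|_a\le\|f_u\|_a$. Since $\tilde r-f_u$ is affine in $x$, Lemma 6 gives $\mathbb E\,\hat\pi(\tilde r-f_u)^2\le4V_u$. By Minkowski's inequality, $\mathbb E\,\hat\pi\tilde r^2\le9V_u$.

Let $\xi=\hat g-\mathrm{Cov}_{\hat\pi}(x,\tilde r)$. Given the fit (2), $\xi$ is an average of $R$ independent centered vectors. Before centering, each has $\hat C^{-1}$-norm $M|\tilde r|/\|z\|$, whose second moment under $M^{-1}\|z\|^2d\hat\pi$ is at most $M\hat\pi\tilde r^2$. Thus

$$\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2_{\hat C^{-1}}\le9MV_u/R .$$

The gradient of the objective in (3) at $w^+$ equals $\hat C(w^+-u)+\hat c_u+\xi$. Optimality of $w^+$ and the condition on $h$ imply

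$$\|w^+-u\|_{\hat C}^2\le\langle\hat c_u+\xi,u-w^+\rangle\le\langle\hat c_u-h+\xi,u-w^+\rangle .$$

Therefore $\|w^+-u\|_{\hat C}\le\|\hat c_u-h+\xi\|_{\hat C^{-1}}$. Square and take expectations. The cross term vanishes because $\hat c_u$, $h$ and $\hat C$ are fixed. ∎

**Lemma 8.** *Under Assumptions 1–4, $\Lambda\ge\lambda$ and $w^\star$ is the unique minimizer of $F$ on $\mathcal W$. For all $w\in\mathcal W$,*

$$\|c(w)\|\le\sqrt\Lambda\,\delta,\qquad\|c(w)-c(w^\star)\|\le\Lambda\delta\|w-w^\star\|,\qquad\langle c(w^\star),w-w^\star\rangle\ge0 .$$

*Proof.* Averaging Assumption 2 over $\theta\sim\pi_w^{\otimes K}$ gives $\mathrm{Cov}_{\pi_w}(x)\succeq\lambda I$, so $\Lambda\ge\lambda$. The bound on $\|c(w)\|$ is Cauchy–Schwarz.

Let $v=w-w^\star$, and let $\mu_s=\pi_{w^\star+sv}$ for $s\in[0,1]$. We have $e^{(w^\star+sv)^\top x}\le e^{w^{\star\top}x}+e^{w^\top x}$, and $(1+\|x\|)^2(1+|r|)$ is integrable under $\mu_0$ and $\mu_1$. We may therefore differentiate under the integral sign. For a unit vector $a$, Hölder's inequality gives

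$$\Big|\frac d{ds}a^\top c(w^\star+sv)\Big|=\Big|\mu_s\big[a^\top(x-\mu_sx)\;v^\top(x-\mu_sx)\;(r-\mu_sr)\big]\Big|\le\Lambda\delta\|v\| .$$

This proves the Lipschitz bound. Since $F(w)=\pi_wr_w-\log Z(w)+\text{const}$, we also have

$$\frac d{ds}F(w^\star+sv)=s\,v^\top\mathrm{Cov}_{\mu_s}(x)\,v+v^\top c(w^\star+sv).$$

This derivative is nonnegative at $s=0$, which proves the third inequality. It is then at least $s(\lambda-\Lambda\delta)\|v\|^2$ for all $s$. Hence $F(w)>F(w^\star)$ whenever $v\ne0$. ∎

**Lemma 9.** *Under Assumptions 3 and 4, $\mathbb E\|\hat c-c(w)\|^2\le320\,\tau M\Lambda\delta^2/T$.*

*Proof.* Let $q\in\{2,4\}$. Suppose that $\pi_wf=0$ and $\sup_\theta\int|f|^qd\kappa_w(\theta,\cdot)\le s^q$. We first show that

$$\mathbb E(\hat\pi f)^q\le5\,q!\,\tau s^q/T.\tag{8}$$

We have $|\kappa_wf|\le s$, and $\kappa_w^\tau$ at least halves the oscillation of a bounded function. Each $\kappa_w^kf$ has mean zero under $\pi_w$. Hence $\|\kappa_w^kf\|_\infty\le2s\,2^{-\lfloor(k-1)/\tau\rfloor}$ for $k\ge1$, and these bounds sum to $4\tau s$.

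Let $f_i$ be the value of $f$ at step $i$ of one chain, and let $i_1\le\dots\le i_q$. If $i_q>i_{q-1}$, conditioning at step $i_{q-1}$ and applying Hölder's inequality gives

$$|\mathbb Ef_{i_1}\cdots f_{i_q}|\le s^{q-1}\|\kappa_w^{i_q-i_{q-1}}f\|_\infty .$$

If $i_q=i_{q-1}$, the left side is at most $s^q$. Summing gives $\mathbb E(\sum_if_i)^q\le q!\,T^{q-1}(1+4\tau)s^q$. Jensen's inequality across the $K$ chains proves (8).

Now center $x$ and $r$ under $\pi_w$. Then

$$\hat c_m-c_m(w)=\hat\pi\big(x_mr-c_m(w)\big)-(\hat\pi x_m)(\hat\pi r).$$

By (8) with $q=2$ and $s=2\sqrt\Lambda\,\delta$, the first term has second moment at most $40\tau\Lambda\delta^2/T$. By Cauchy–Schwarz and (8) with $q=4$, the second has second moment at most $120\tau\Lambda\delta^2/T$. Use $(a-b)^2\le2a^2+2b^2$ and sum over $m$. ∎

## B Additional Proofs

### B.1 Proof of Theorem 4

We draw a model at random and bound the Bayes risk. Put $N'=N-M\ge N/2$, $Q=KSt$, $\sigma_0=\sigma/4$ and $\delta_0=\delta/4$. For (b) and (c), take $\delta=0$. For (a), we may assume $\delta>0$.

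**Construction.** Let $\Theta=\{-1,1\}^M\times[J]$ with the uniform prior, and let $x(\omega,j)=\sqrt{2\lambda}\,\omega$. We will let $J\to\infty$.

Let $u_0$ be the centre of the ball contained in $\mathcal W$, and draw $u\sim\mathcal N(u_0,\frac{\varrho^2}{24M}I)$. By Markov's inequality, $\mathbb P(u\notin\mathcal W)\le1/24$.

Independently for each $\theta$ and each $n>M$, draw $\rho(\theta)\sim\mathcal N(0,\delta_0^2)$ and $\zeta_n(\theta)\sim\mathcal N(0,\sigma_0^2/N')$. Let $\bar\zeta$ be the average of the $\zeta_n$, and set

$$\ell_n=\frac{u^\top x+\rho-\mathbf 1^\top x}{N'}+\zeta_n-\bar\zeta\qquad(n>M).$$

Then $L=u^\top x+\rho$.

**Membership in $\mathcal P_\delta$.** Under $\pi_w$, the label $j$ is uniform. The coordinates $\omega_m$ are independent, with variances $\mathrm{sech}^2(\sqrt{2\lambda}\,w_m)\in[\frac12,1]$. Thus $\lambda I\preceq\mathbb EG\preceq2\lambda I$. Since $\mathrm{tr}\,G\le4M\lambda$, we also get $\mathbb EG^2\preceq8M\lambda^2I$.

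For a unit vector $a$, the fourth central moment of $a^\top\omega$ is at most $3+4=7$. Hence $[a^\top x]_4^2\le2\sqrt7\lambda\le6\lambda$.

Now suppose $u\in\mathcal W$. Apply the law of large numbers in each of the $2^M$ blocks $\{\omega\}\times[J]$. In probability,

$$\sup_w|\pi_w\rho|\to0,\qquad[\rho]_2\to\delta_0,\qquad[\rho]_4\to3^{1/4}\delta_0,\qquad\sum_{n>M}[\zeta_n-\bar\zeta]_2^2\le\sigma_0^2+o(1).$$

Up to a constant, $F(w)=\mathrm{KL}(\pi_w\|\pi_u)-\pi_w\rho$. Moreover, $\mathrm{KL}(\pi_w\|\pi_u)\ge\frac\lambda2\|w-u\|^2$, because $\nabla^2\log Z\succeq\lambda I$ on $\mathcal W$. It follows that $w^\star-u\to0$, and that $[r_{w^\star}]_4\le\delta$ with probability tending to one. When $\delta=0$, we have $w^\star=u$ exactly.

It remains to bound the subsampling noise. Since $\|u\|\le N$,

$$B:=\sum_{m\le M}[\ell_m-L/N]_2^2\le M\big(2\sqrt{2\lambda}+\delta_0/N\big)^2+o(1)\le16M\lambda+\delta_0^2/2+o(1).$$

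For $n>M$, we have $\ell_n-L/N=\zeta_n-\bar\zeta-\frac1{N'}\sum_{m\le M}(\ell_m-L/N)$. Since $M\le N'$, these terms contribute at most $2\sigma_0^2+2B+o(1)$. The subsampling noise is therefore at most

$$2(3B+2\sigma_0^2)+o(1)\le96M\lambda+7\sigma_0^2+o(1)\le0.92\,\sigma^2+o(1).$$

So with probability at least $23/24-o(1)$, the model lies in $\mathcal P_\delta$ and $w^\star=u+o(1)$.

**Information in the evaluations.** Suppose $k\ge1$ distinct terms are evaluated at a state $\theta$. By Gaussian exchangeability, their average is sufficient for $u$. After a known affine transformation, that average is $u^\top x(\theta)$ plus Gaussian noise of variance

$$\nu(k)=\delta_0^2+\sigma_0^2(N'/k-1).$$

These noises are independent across states. Draws from $\pi_w$ involve only known quantities, so they count as internal randomness of the method. Given that randomness and all evaluated values, $u$ is Gaussian. Its covariance $\Sigma$ is the same as if the evaluated pairs $(n,\theta)$ had been fixed in advance.

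Let $k_\theta$ be the number of distinct terms evaluated at $\theta$. In (b) and (c), call $\theta$ *heavy* if $k_\theta>N'/2$. In (a), call no state heavy. The other evaluated states give the precision matrix

$$\Pi=\frac{24M}{\varrho^2}I+\sum_{\theta\text{ not heavy}}\frac{x(\theta)x(\theta)^\top}{\nu(k_\theta)}.$$

Put $s=\delta_0$ in (a), and $s=\sigma_0$ in (b) and (c). Every state in this sum satisfies $\nu(k_\theta)\ge s^2N'/(2k_\theta)$; in (a) this uses $\delta_0\le\sigma_0$. Since $\sum_\theta k_\theta\le Q$,

$$\mathrm{tr}\,\Pi\le\frac{24M^2}{\varrho^2}+\frac{4\lambda MQ}{N's^2}.$$

In (b), $Q\le MN/8$, so there are at most $2Q/N'\le M/2$ heavy states. In (c), $S\le N'/2$, so a heavy state must be visited in two different iterations. Each new label $j$ is uniform and independent of the past, so this has probability at most $(Kt)^2/J=o(1)$.

Let $V$ be the orthogonal complement of the vectors $x(\theta)$ at the heavy states. In all three cases, $\dim V\ge M/2$ with probability $1-o(1)$. Revealing every term at the heavy states can only reduce the covariance. Doing so determines the component of $u$ orthogonal to $V$, and leaves on $V$ the inverse of the compression of $\Pi$ to $V$. Hence, with probability $1-o(1)$,

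$$\mathrm{tr}\,\Sigma\ge\frac{(\dim V)^2}{\mathrm{tr}\,\Pi}\ge c_0\min\Big\{\varrho^2,\frac{s^2t_\star}{\lambda t}\Big\}=:\Delta,$$

where $c_0>0$ is universal and we used $t_\star/t\le40MN/Q$.

**Risk bound.** Every Gaussian vector $X$, centered or not, satisfies $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. Apply the Paley–Zygmund inequality conditionally to $X=u-w_t$. This gives

$$\mathbb P\big(\|w_t-u\|^2\ge\tfrac12\mathrm{tr}\,\Sigma\big)\ge1/12 .$$

So with probability at least $1/24-o(1)$, the model belongs to $\mathcal P_\delta$ and $\|w_t-w^\star\|^2\ge\Delta/2-o(1)$. Letting $J\to\infty$ shows that the supremum of the risk is at least $\Delta/48$. ∎

### B.2 Proof of Proposition 1

Take $\Theta=\{0,1\}$ with the uniform prior, $\ell_1(\theta)=\theta$, and $\ell_n=0$ for $n\ge2$. Let $M=S=1$, $K=2$, $\mathcal W=[0,N]$, $w_0=N$ and $\kappa_w(\theta,\cdot)=\pi_w$.

The coreset is exact with $w^\star=1$. The gradients are bounded, $0\le G\le1/2$, and $\mathbb EG=e^w/(1+e^w)^2$ is bounded away from zero on $\mathcal W$. All five assumptions therefore hold. The gradient is

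$$g_t=\tfrac12\chi_t(w_{t-1}-N\iota_t),$$

where $\chi_t$ indicates that the two chain states differ, and $\iota_t$ indicates that observation 1 was subsampled.

Below, the positive constants $c_i$ and $C_i$ depend only on $\beta_1,\beta_2,\epsilon$. For $N\ge r_0$ and large $t$, the distance factor in (1) satisfies $c_1|w_{t-1}-w_0|\le\alpha_t\le C_1N$.

Suppose, for a contradiction, that $\mathbb E(w_t-1)^2\to0$. Write the step subtracted in (1) as $d_t^+-d_t^-$, where

$$d_t^\pm=\frac{\alpha_t}{\sqrt{t(\epsilon+v_t)}}\sum_{k=0}^{t-1}\beta_1^k(g_{t-k})_\pm .$$

Projection onto $[0,N]$ gives

$$w_t\le w_{t-1}-\min\{d_t^+,w_{t-1}\}+d_t^-.$$

A negative $g_s$ requires $\iota_s=1$, which has probability $1/N$. Since $v_t\ge\beta_2^kg_{t-k}^2$,

$$\mathbb Ed_t^-\le\frac{C_1N}{\sqrt t}\sum_{k\ge0}\Big(\frac{\beta_1}{\sqrt{\beta_2}}\Big)^k\frac1N=\frac{C_2}{\sqrt t}.$$

Let $k_0=\lceil2\log N/\log(1/\beta_2)\rceil$. Let $\mathcal B_t$ be the event that $\chi_t=1$ and that, for all $0\le k<k_0$, both $\iota_{t-k}=0$ and $|w_{t-k-1}-1|\le1/2$. Since $w_t\to1$ in probability, for large $N$ we have

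$$\liminf_{t\to\infty}\mathbb P(\mathcal B_t)\ge\frac{2e}{(1+e)^2}-\frac{k_0}N>\frac14 .$$

On $\mathcal B_t$, we have $g_t\ge1/4$, $\alpha_t\ge c_1(N-2)$, and

$$v_t\le\frac{1+N^2\beta_2^{k_0}}{1-\beta_2}\le\frac2{1-\beta_2}.$$

Hence $\min\{d_t^+,w_{t-1}\}\ge c_2N/\sqrt t$ on $\mathcal B_t$ for all large $t$. Fix $N$ large enough that also $c_2N/4\ge C_2+1$. Then $\mathbb E[w_t-w_{t-1}]\le-t^{-1/2}$ for all large $t$. Summing gives $\mathbb Ew_t\to-\infty$, which contradicts $w_t\ge0$. ∎
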